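# Distributed Learning with Arbitrary Quantization and Bounded Worker State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as DIANA converge linearly under any unbiased quantization because each worker keeps a $d$-dimensional record of what it has sent. We ask how many bits of this state are needed. For $n$ workers, variance parameter $\omega\ge1$, and a master that sees only the sum of the messages, we (i) prove that workers with $B$ bits of state need $\tilde\Omega(\tau\log(1/\epsilon))$ rounds in the worst case, where $\tau\asymp\omega+\min\{n\omega,\sqrt{n\omega d/B},\,\omega d/B\}$ and $B$ is at least logarithmic. For condition number $\kappa$, we (ii) give a method that needs $\tilde O((\tau+\sqrt\kappa+\sqrt{\kappa\tau\omega/n})\log(1/\epsilon))$ rounds, so every branch of $\tau$ is tight up to logarithms. It follows that (iii) one bit per coordinate suffices for the best known accelerated rate, up to logarithms, and $d/\omega$ bits in total suffice for dithering and sparsification. Finally, (iv) linear convergence under arbitrary quantization is possible with no state at all.

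## 1 Introduction

When training data are spread over $n$ workers, the learning problem takes the form

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$

where only worker $i$ knows $f_i$. We write $x^\star$ for the minimizer and assume no similarity between the $f_i$. To save bandwidth, messages pass through an unbiased random operator $Q$ with relative variance $\omega$.

### 1.1 State to Remove Quantization Noise

The gradients $\nabla f_i(x^\star)$ need not vanish, so quantizing them leaves noise at the optimum. DIANA (Mishchenko et al., 2019) gives worker $i$ a state $h_i\in\mathbb R^d$, built from its earlier quantized messages, and quantizes $\nabla f_i(x)-h_i$. Horváth et al. (2019) showed that this works for every such $Q$ and combined it with SAGA and SVRG. The main obstacle they identify is that SVRG's epoch gradient cannot simply be quantized, and the states are their way around it.

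Their SVRG variant thus removes SAGA's table of sample gradients, but it keeps the table $h_1,\dots,h_n$. We ask: *how much of this second table does linear convergence need, and what does a smaller one cost?*

### 1.2 Contributions

Put $\bar\omega=\omega+1$ and

$$\tau(B)=\max\Big\{\bar\omega,\ \min\Big\{n\bar\omega,\ \sqrt{\frac{n\bar\omega d}{B}},\ \frac{\bar\omega d}{B}\Big\}\Big\},\qquad \tau(0)=n\bar\omega .$$

**A lower bound.** With $B$ bits of state, $B$ at least logarithmic, each digit of accuracy eventually costs $\tilde\Omega(\tau(B))$ rounds, even when $\kappa=1$ (Theorem 1). The bound covers nonlinear and interactive methods and uses no span assumption.

**A matching method.** Algorithm 3 attains this cost for every operator, up to logarithms and the terms in $\kappa$ (Theorem 2). The state needed to retain DIANA's additive term $\omega$ is therefore $\tilde\Theta(d\min\{1,n/\omega\})$ bits, whatever the target accuracy.

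**No state.** For $B=0$ the method still converges linearly, and it never sends an unquantized vector. To our knowledge no earlier stateless method does this for arbitrary operators and heterogeneous data.

**Standard operators.** For dithering and sparsification, a state about as large as one message is enough.

| Method | Operators | State per worker | Rounds $/\log(1/\epsilon)$ |
|---|---|---|---|
| DIANA (Horváth et al., 2019) | all | $d$ reals | $\omega+\kappa+\kappa\omega/n$ |
| ADIANA (He et al., 2023) | all | $d$ reals | $\omega+\sqrt\kappa+\omega\sqrt{\kappa/n}$ |
| Algorithm 3 | all | $d\min\{1,n/\omega\}$ bits | $\omega+\sqrt\kappa+\omega\sqrt{\kappa/n}$ |
| Algorithm 3 | Examples 1, 2 | $d/\omega$ bits | $\omega+\sqrt\kappa+\omega\sqrt{\kappa/n}$ |
| Algorithm 3 | all | none | $n\omega+\omega\sqrt\kappa$ |

*Table 1. Polylogarithmic factors in $n,d,\omega,\kappa$ are omitted.*

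## 2 Related Work

### 2.1 Quantization with State

DIANA was accelerated by Li et al. (2020). He et al. (2023) sharpened the analysis to the rate in Table 1 and proved it nearly optimal among linear-spanning methods. Their lower bound does not restrict memory. EF21 (Richtárik et al., 2021) also keeps a full vector on each worker.

### 2.2 Quantization with Little or No State

Direct quantization converges linearly only to a neighborhood (Khirirat et al., 2018). Quantized SVRG (Alistarh et al., 2017), MARINA (Gorbunov et al., 2021), Rand-DIANA (Shulgin and Richtárik, 2022) and anchored compression (Iosub and Levy, 2026) rely on occasional exact messages. CAFe (Ortega et al., 2024) is stateless but assumes bounded gradient dissimilarity.

The work closest to our question is ConEF (Li et al., 2023), which compresses the error-feedback buffer. It proves sublinear non-convex upper bounds that suggest a trade-off between memory and speed.

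### 2.3 Tools from Coding and Control

Recovering a sum from residues goes back to Körner and Marton (1979), and over noisy channels to Nazer and Gastpar (2007). Bonawitz et al. (2019) use wrap-around with an automatically tuned modulus for secure aggregation. Our rule for adapting the modulus is a form of zooming (Brockett and Liberzon, 2000).

We also use random rotations (Suresh et al., 2017) and repeated quantization of a residual, as in DIANA. The outer loop is loopless Katyusha (Allen-Zhu, 2017; Kovalev et al., 2020). The lower bound treats a register as a rate-limited description of channel noise, as in the helper problem of Bross et al. (2020).

## 3 General Definitions

Throughout, $d\ge2$, $\omega\ge1$, and $\|\cdot\|$ is Euclidean. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\Lambda=\log(2nd\bar\omega\kappa)$ and nothing that depends on $\epsilon$.

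**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|x^\star\|\le R$. We set $\kappa=L/\mu$.

**Definition 1 ($(B,\beta)$-method).** Each worker owns a register of $B$ bits, initially zero. A round has four steps.

1. The master broadcasts an arbitrary message, which includes a set $\mathcal A$ of at most $2^\beta$ reals.
2. Worker $i$ computes a unit vector $u_i$ from $f_i$, its register and the broadcast, and observes one draw of $Q(u_i)$.
3. Using all of this, it chooses $a_i\in\mathcal A$ and overwrites its register.
4. The master receives $Y=\sum_i a_iQ(u_i)$.

The master produces the output. All parties may use random coins, and the method may depend on $Q$ and the problem parameters. Every draw of $Q$ uses fresh, independent internal randomness.

**Remark 1.** DIANA with a homogeneous operator has this form, up to machine precision. The register holds $h_i$, the vector $a_iu_i$ is $\nabla f_i(x)-h_i$, and the master needs only the sum.

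Computation and broadcasts are free, so the register measures what a worker remembers *about the outputs of $Q$*. Two features of the definition are needed for this to matter. A master that saw individual messages could store $h_i$ and send it back. A worker that could replay the randomness of $Q$ could recompute $h_i$.

## 4 Quantization Operators

**Definition 2 (Horváth et al., 2019).** A random operator $Q$ is an *$\omega$-quantization* if $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)\|^2\le\bar\omega\|x\|^2$ for all $x$.

**Definition 3.** We call $Q$ *steady* if $\mathbb E\langle Q(u),u\rangle^2\le4$ for $u$ uniform on the unit sphere. Its analogue of $\tau$ is
$$\tau_s(B)=\max\{\bar\omega,\min\{n\bar\omega,d/B\}\}.$$

**Example 1 (dithering).** Random dithering with an $\ell_p$ norm, $p\ge2$, is steady, also when applied blockwise. It rounds the coordinates of a unit vector independently to grids of spacing at most $1$. Hence $\mathbb E\langle Q(u),u\rangle^2\le5/4$.

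**Example 2 (sparsification).** Keeping $k$ random coordinates, scaled by $d/k$, is steady. The inclusion indicators are negatively correlated, so $\mathbb E\langle Q(u),u\rangle^2\le1+\frac dk\mathbb E\sum_lu_l^4=1+\frac{3d}{k(d+2)}$.

**Example 3 (noisy erasure).** Fix $p\in[2/\bar\omega,1]$ and $\sigma^2=p\bar\omega/(2d)$. For independent $\chi\sim\mathrm{Bernoulli}(p)$ and $Z\sim N(0,I_d)$, let

$$Q(x)=\frac\chi p\,(x+\sigma\|x\|Z).$$

This is an $\omega$-quantization because $(1+d\sigma^2)/p\le\bar\omega$. It is steady if $p=1$ and $\bar\omega\le d$.

After a random rotation, every operator can be used much like one of those in Example 3. Put $\Delta=(4nd)^{-2}$.

**Lemma 1 (attempts).** For every $\omega$-quantization there is $t\in[1/(256\bar\omega),1]$ with the following property. Let

$$p=\min\Big\{1,\frac1{8\bar\omega t}\Big\},\qquad p_-=\frac p{13\ln(8\bar\omega)},\qquad \rho=4\sqrt{\frac{\ln(4d)}{td}}.$$

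Given a broadcast Haar orthogonal matrix $U$, a worker can use one round, with $\beta=O(\Lambda)$, to *attempt* any vector $v$ with $\Delta\le\|v\|\le\sqrt d$. It either stays silent ($a=0$) or *succeeds*. On success, $\hat v=U^\top aQ(u)$ satisfies

$$|\hat v_l-v_l|\le\rho\sqrt{\|v\|^2-v_l^2}+\frac{|v_l|}{8d}\qquad\text{for all }l.\tag{2}$$

Moreover:

- (a) The probability of success is at least $p_-$.
- (b) Conditionally on $U$, it is at most $p$.
- (c) Conditionally on $U$, an attempt of $-v$ has the law of an attempt of $v$ with $\hat v$ negated.

For steady $Q$ one can take $t=1/(256\bar\omega)$.

## 5 The Cost of a Small State

**Theorem 1.** Let $B\ge0$, $1\le\beta\le d$ and $\bar B=B+\beta+\log_2(2n)$. There is an $\omega$-quantization for which the following holds. For every $(B,\beta)$-method with $T$ rounds there are functions $f_i(x)=\frac12\|x-v_i\|^2$, with $\|v_i\|\le1$, on which its output satisfies

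$$\mathbb E\|\hat x-x^\star\|^2\ge\frac1{5n^2}\exp\Big(-\frac{26\,T}{\tau(\bar B)}\Big).$$

If $\bar\omega\beta\le d$, the same holds for a steady operator with $\tau_s$ in place of $\tau$.

To reach an error far below $n^{-2}$, the master must resolve each worker's contribution through the noise of all the others. The other workers can cancel their noise later only to the extent that they remember it. Together they remember $(n-1)B$ bits, but the entropy power inequality shows that these reveal only about $B$ bits about the *sum* of their noises. Optimizing $p$ in Example 3 then produces the branches of $\tau$. The proof is in Appendix B.

## 6 Variance Reduction with a Small State

### 6.1 The main challenge

SVRG needs the gradient $\nabla f(w)$ at an anchor $w$ to ever greater absolute accuracy. Without a table, transmitting all digits of each $\nabla f_i(w)$ becomes more expensive in every epoch. However, the master already knows the leading digits of their *average*. We therefore send only a short window of digits and add them modulo the width of the window.

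Two difficulties remain. The digits must be added exactly through an arbitrary $Q$. The method must also recover when a rare error misplaces the window.

### 6.2 Three ways to add sign vectors

Let $B_0=\lceil3\log_2(4nd)\rceil$. For a failure probability $\delta$, set

$$T_1=\big\lceil(2B_0+8\ln(2nd/\delta))/p_-\big\rceil,\qquad J=\ln(4dT_1/\delta).$$

**Algorithm 1 (sum of $b_1,\dots,b_n\in\{\pm1\}^d$).** In every round the master broadcasts a fresh Haar matrix $U$ and computes $U^\top Y$. Variants 2 and 3 split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. They spend $T_1$ rounds on each block and ignore all coordinates outside it.

- *Variant 1 (no state).* Worker $i$ sends $\sqrt d\,Q(Ub_i/\sqrt d)$. The master averages groups of $\lceil16n\omega\rceil$ rounds. It takes the coordinatewise median of $O(\log(d/\delta))$ groups and rounds to integers.
- *Variant 2 (one flag).* Let $k=\lfloor1/(64\rho^2J^2(1+np))\rfloor$, provided this is positive. Each worker attempts its block until its first success and then stays silent. The master rounds to integers in every round and adds the results.
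- *Variant 3 (a short residual).* Let $k=\min\{\lceil1/(64\rho^2)\rceil,\lfloor B/B_0\rfloor\}$. The register holds a residual $v$, initially the worker's block. While $v\ne0$ the worker attempts $v$. On success it replaces $v$ by $v-\hat v$, truncated toward zero to multiples of $\Delta$. The master adds the $T_1$ received vectors and then rounds to integers.

**Lemma 2.** Fix a constant $\delta\in(0,1)$. Let $B=0$ or $B\ge B_0$, and let the $b_i$ be independent and uniform. One of the three variants returns $\sum_ib_i$ with probability at least $1-\delta$, using $B$ bits of state and $\tilde O(\tau(B))$ rounds. For steady $Q$, $\tilde O(\tau_s(B))$ rounds suffice.

### 6.3 The anchor gradient

Let $M=10^6$. Algorithm 1 gives a *modular sum* of vectors $y_i\in\mathbb R^d$ as follows. The master broadcasts independent uniform offsets $o_i\in[0,1)^d$. The binary digits of the fractional parts of $y_i+o_i$ are then independent fair bits.

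We apply Algorithm 1 to each of the first $\lceil\log_2(2Mn\sqrt d)\rceil$ digit positions, with $\delta$ equal to $1/(64M^4)$ divided by their number. This choice changes only the logarithms in Lemma 2. The master reassembles the sum, subtracts $\sum_io_i$, and reduces modulo $1$. The result $\hat y\in[-\frac12,\frac12)^d$ satisfies

$$\operatorname{dist}\Big(\hat y-\sum_iy_i,\ \mathbb Z^d\Big)\le\frac1{2M}\quad\text{with probability at least }1-\frac1{64M^4}.\tag{3}$$

The master keeps an estimate $g$ of $\nabla f(w)$ and a guess $r>0$ of its error.

**Algorithm 2 (refinement of $(g,r)$ at $w$).**

1. Draw $\zeta\sim N(0,I_d)$ and let $y_i=(\nabla f_i(w)-g)/(nMr)$.
2. Compute the modular sum $\hat y$ of the $y_i$. Compute also the modular sum $\hat s$ of the scalars $\langle\zeta,y_i\rangle$, by padding them with zeros.
3. If $|\hat s|\le21/M$ and $\|\hat y\|\le1/2$, *accept* and set $(g,r)\leftarrow(g+Mr\hat y,\ r/2)$. Otherwise *reject* and set $r\leftarrow2r$.

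Workers recompute $y_i$ from the broadcast in each round, so only Algorithm 1 uses the registers.

### 6.4 The method

Let $N=\lceil\log_2(768\kappa^2)\rceil$, and let $T_0\ge2$ be the number of rounds taken by $N$ refinements. Set

$$q=\frac1{T_0},\qquad\theta=\min\Big\{q,\ \frac1{\sqrt{2\kappa}},\ \sqrt{\frac{qn}{3\bar\omega\kappa}}\Big\}.$$

**Algorithm 3.** Start from $y=z=w=g=0$ and $r=LR$, and repeat the following steps.

1. Broadcast $w$ and $x=\theta z+qw+(1-\theta-q)y$.
2. Worker $i$ forms $\Delta_i=\nabla f_i(x)-\nabla f_i(w)$ and $u_i=\Delta_i/\|\Delta_i\|$. It obtains $a_i$ by unbiased random rounding of $\|\Delta_i\|$ to an adjacent multiple of $\mu\|x-w\|$, independently of $Q$. If $x=w$, it takes $a_i=0$.
3. The master sets
$$G=g+\frac Yn,\qquad z^+=\frac{z+\theta x-\theta G/\mu}{1+\theta},\qquad y^+=x+\theta(z^+-z).$$
4. With probability $q$, it *refreshes*: it sets $r\leftarrow r+L\|y-w\|$, then $w\leftarrow y$, and runs Algorithm 2 $N$ times.
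5. Set $(y,z)\leftarrow(y^+,z^+)$.

## 7 Convergence of Algorithm 3

**Theorem 2.** Let Assumption 1 hold, let $Q$ be any $\omega$-quantization, and let $B=0$ or $B\ge B_0$. Algorithm 3 is a $(B,O(\Lambda))$-method, and after $K$ iterations

$$\mathbb E\|z-x^\star\|^2\le20\kappa^2R^2(1-\theta/4)^K.$$

Consequently, expected squared error $\epsilon R^2$, for $\epsilon\le1/2$, is attainable within a fixed budget of

$$\tilde O\Big(\Big(\tau(B)+\sqrt\kappa+\sqrt{\kappa\,\tau(B)\,\omega/n}\Big)\log\frac1\epsilon\Big)$$

rounds. For steady $Q$, $\tau_s$ replaces $\tau$.

The last three rows of Table 1 are special cases. For example, one-level $\ell_2$ dithering has $\omega\le\sqrt d$, so $\tilde O(\sqrt d)$ bits of state give the accelerated rate.

**Corollary 1.** Let $B\ge B_0$, and let $\beta=C\Lambda\le d$ for a sufficiently large absolute constant $C$. Suppose that $\epsilon\le(5n^2)^{-2}$ and $\kappa\le\min\{\tau(B)^2,\,n\tau(B)/\omega\}$. Then the optimal number of rounds for the worst $\omega$-quantization is

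$$\tilde\Theta\big(\tau(B)\log(1/\epsilon)\big).$$

The same holds for $B=0$ if $d\ge n\bar\omega(\beta+\log_2 2n)$.

*Proof.* The condition on $\kappa$ makes $\tau(B)$ the leading term in Theorem 2. The instances of Theorem 1 satisfy Assumption 1 after rescaling, and they force $T\ge\tau(\bar B)\ln(1/\epsilon)/52$. In both cases $\tau(\bar B)=\tilde\Omega(\tau(B))$. ∎

In high dimension and for well-conditioned problems, the whole of DIANA's state is thus worth a factor $n$ in the number of rounds, up to logarithms.

## 8 Conclusion

Worker state is unnecessary for linear convergence under arbitrary quantization, but it determines the rate. We have found this dependence up to logarithms when the conditioning is moderate.

The results have limits. We do not prove that the term $\sqrt{\kappa\tau\omega/n}$ is optimal for small $B$. Theorem 1 concerns worst-case operators, and particular ones may do better. Algorithm 3 uses exact local gradients, dense rotations and large constants, and we make no claim about its practical speed.

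## A Basic Identities and Inequalities

Information is measured in nats. We write $\mathrm h$ for differential entropy, and $\mathrm{KL}(Z)$ for the relative entropy of the law of $Z$ with respect to $N(0,I_d)$. Since $\mathrm{KL}(Z)=-\mathrm h(Z)+\frac12\mathbb E\|Z\|^2+\frac d2\ln2\pi$,

$$\mathrm{KL}(Z)=\mathrm{KL}(Z-\mathbb EZ)+\tfrac12\|\mathbb EZ\|^2.\tag{4}$$

We use Lieb's form of the entropy power inequality (see Dembo et al., 1991). If the $Z_j$ are independent with densities and finite second moments, and $\sum_j\alpha_j^2=1$, then $\mathrm h(\sum_j\alpha_jZ_j)\ge\sum_j\alpha_j^2\mathrm h(Z_j)$. For centered $Z_j$ this reads

$$\mathrm{KL}\Big(\sum_j\alpha_jZ_j\Big)\le\sum_j\alpha_j^2\,\mathrm{KL}(Z_j).\tag{5}$$

A uniform unit vector $\nu\in\mathbb R^D$ satisfies

$$\Pr(|\nu_1|\ge x)\le2\exp(-Dx^2/2).\tag{6}$$

For independent centered variables with $|X_i|\le c$ and total variance at most $V$, Bernstein's inequality gives

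$$\Pr\Big(\Big|\sum_iX_i\Big|\ge\frac12\Big)\le2\exp\Big(-\frac{1}{8(V+c/6)}\Big).\tag{7}$$

## B Proof of Theorem 1

Use Example 3, and draw the $v_i$ independently and uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Whenever $\chi_j=0$, redefine $a_j=0$, which does not change $Y$. In each round put $\alpha=a/\|a\|$, where $a=(a_1,\dots,a_n)$, and put $\alpha=0$ if $a=0$.

Fix a worker $i$ and consider an observer. Initially it knows all $v_j$ with $j\ne i$, all coins of the method, and all indicators $\chi$. In each round it learns $Y$ and $C=(C_1,\dots,C_n)$. Here $C_i=a_i$, while for $j\ne i$ the variable $C_j$ consists of $a_j$ and the new register of worker $j$. Let $I_i$ be the mutual information between $v_i$ and the observer's knowledge after $T$ rounds.

**Lemma 3.** We have

$$\frac1n\sum_iI_i\le T\Big(3p\bar B+\frac{2d}{np\bar\omega}\Big)\qquad\text{and}\qquad I_i\le T\Big(3p\beta+\frac{2d}{\bar\omega}\Big).$$

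*Proof.* Fix a round. Let $H$ be the observer's knowledge before it, and let $X$ consist of $v_i$ and the current register of worker $i$. By the chain rule it suffices to bound $I(X;C,Y\mid H)$.

The variable $H$ determines the broadcast and every $u_j$ with $j\ne i$. The pair $(H,X)$ determines $u_i$. Given $(H,X)$, each $C_j$ is a function of the fresh Gaussian $Z_j$, and for $j\ne i$ this function does not depend on $X$.

If $\chi_i=0$, the round therefore gives no information about $X$. Suppose $\chi_i=1$. Given $H$, the variables $(C_j)_{j\ne i}$ are independent of $(X,C_i)$, so $C$ gives at most $\beta\ln2$.

Now condition on $(H,X,C)$. Let $\exp(-\ell_j)$ be the probability, given $(H,X)$, of the observed value of $C_j$. The $Z_j$ remain independent, and each is a standard Gaussian conditioned on an event of that probability. Hence $\mathrm{KL}(Z_j)=\ell_j$. Their conditional means $m_j$ satisfy $\|m_j\|^2\le2\ell_j$ by (4). For $j\ne i$, $m_j$ is determined by $(H,C)$.

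If $a=0$, then $Y=0$. Otherwise, given $(H,C)$, observing $Y$ is equivalent to observing

$$W=\frac{pY-\sum_{j\ne i}a_ju_j}{\sigma\|a\|}-\sum_{j\ne i}\alpha_jm_j=\sum_j\alpha_j(Z_j-m_j)+\alpha_i\Big(m_i+\frac{u_i}\sigma\Big).$$

By (4) and (5), conditionally on $(H,X,C)$,

$$\mathrm{KL}(W)\le\sum_j\alpha_j^2\Big(\ell_j-\frac{\|m_j\|^2}2\Big)+\alpha_i^2\Big(\|m_i\|^2+\frac1{\sigma^2}\Big)\le2\max_j\ell_j+\frac{\alpha_i^2}{\sigma^2}.$$

Mutual information is at most the expected divergence from any fixed reference law. The expectation of the right side thus bounds the further information carried by $Y$.

Each $C_j$ takes at most $2^{B+\beta}$ values, so $\Pr(\ell_j>x\mid H,X)\le2^{B+\beta}\exp(-x)$. A union bound and integration give $\mathbb E[\max_j\ell_j\mid H,X]\le\ln(n2^{B+\beta})+1$. Since $\Pr(\chi_i=1)=p$,

$$I(X;C,Y\mid H)\le p\big(\beta\ln2+2\ln(n2^{B+\beta})+2\big)+\frac{\mathbb E\alpha_i^2}{\sigma^2}\le3p\bar B+\frac{\mathbb E\alpha_i^2}{\sigma^2}.$$

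The vector $\alpha$ does not depend on which observer we consider, and $\sum_i\alpha_i^2\le1$. Summing over workers and rounds proves the first bound.

For the second, also reveal $(Z_j)_{j\ne i}$ in every round, which can only increase $I_i$. A round with $\chi_i=1$ then reveals $a_i$ and at most $W=Z_i+u_i/\sigma$. As above, $\mathrm{KL}(W)\le2\ell_i+\sigma^{-2}$, and $\mathbb E[\ell_i\mid H,X]\le\beta\ln2$. Each round contributes at most $p(3\beta+\sigma^{-2})$. ∎

*Proof of Theorem 1.* Let $p_0=\sqrt{d/(n\bar\omega\bar B)}$, and let $p$ be the point of $[2/\bar\omega,1]$ nearest to $p_0$. Then $p\le p_0+2/\bar\omega$ and $1/p\le1+1/p_0$. By the first bound of Lemma 3, some $i$ has

$$\frac{I_i}{Td}\le\frac{6\bar B}{\bar\omega d}+5\sqrt{\frac{\bar B}{n\bar\omega d}}+\frac2{n\bar\omega}.$$

Alternatively, $p=2/\bar\omega$ and the second bound give $I_i/(Td)\le8/\bar\omega$. With the better of these two choices, $I_i\le13Td/\tau(\bar B)$. In the steady case take $p=1$. The two bounds and $\bar\omega\beta\le d$ then give $I_i\le5Td/\tau_s(\bar B)$ for some $i$.

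Since $x^\star=\frac1n\sum_jv_j$, the observer can estimate $v_i$ by $n\hat x-\sum_{j\ne i}v_j$. Its mean squared error is $E=n^2\mathbb E\|\hat x-x^\star\|^2$. Gaussians maximize entropy for a given second moment, so

$$\frac d2\ln\frac4d-I_i=\mathrm h(v_i)-I_i\le\frac d2\ln\frac{2\pi\mathrm eE}d.$$

Thus $E\ge\frac2{\pi\mathrm e}\exp(-2I_i/d)\ge\frac15\exp(-2I_i/d)$. Some instance is at least as bad as this average. ∎

## C Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Replace $Q(u)$ by $sQ(su)$ for a fair sign $s$, which can be absorbed into $a$. We may then assume that $Q(-u)$ and $-Q(u)$ have the same law.

For a unit vector $u$ write $Q(u)=\lambda u+\xi$ with $\xi\perp u$. Let $\mathcal G$ be the event $1/4\le\lambda\le4\bar\omega$. Call the draw *$t$-good* if $\mathcal G$ holds and $\lambda^2\ge t\|Q(u)\|^2$. Let $\pi_t(u)$ be the probability of this, which is nonincreasing in $t$.

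**Choice of $t$.** From $\mathbb E\lambda=1$ and $\mathbb E\lambda^2\le\bar\omega$ we get $\mathbb E[\lambda1_{\mathcal G}]\ge1-\frac14-\frac14=\frac12$. Put $t_0=1/(8\bar\omega)$. By Cauchy–Schwarz,

$$\int_0^1\pi_t(u)\,dt=\mathbb E\Big[\frac{\lambda^2}{\|Q(u)\|^2}1_{\mathcal G}\Big]\ge\frac1{4\bar\omega}=2t_0 .$$

Hence $\int_{t_0}^1\pi_t(u)\,dt\ge t_0$. We claim that

$$\int_{t_0}^1\min\{\pi_t(u),t_0/t\}\,dt\ge t_0/2.$$

If $\pi_t(u)\le2t_0/t$ throughout, the integrand is at least $\pi_t(u)/2$ and the claim follows. Otherwise $\pi_{t'}(u)>2t_0/t'$ for some $t'$, which forces $t'>2t_0$. The integrand then equals $t_0/t$ on $[t'/2,t']$, and this interval contributes $t_0\ln2$.

Average over uniform $u$ and compare with $\int_{t_0}^1(t_0/t)\,dt=t_0\ln(8\bar\omega)$. This yields $t\in[t_0,1]$ for which $p=t_0/t$ satisfies

$$\mathbb E\min\{\pi_t(u),p\}\ge\frac p{2\ln(8\bar\omega)}\ge2p_-.$$

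For steady $Q$ and uniform $u$, the Paley–Zygmund inequality gives $\Pr(\lambda\ge1/4)\ge9/64$. Markov's inequality gives $\Pr(\|Q(u)\|^2>16\bar\omega)\le4/64$. So for $t=1/(256\bar\omega)$ and $p=1$, we have $\mathbb E\pi_t(u)\ge5/64\ge2p_-$.

**The rule.** The worker draws $Q(u)$ at $u=Uv/\|v\|$. If the draw is $t$-good, it continues with probability $\min\{1,p/\pi_t(u)\}$. It then chooses $a$ within relative error $1/(8d)$ of $\|v\|/\lambda$. This number lies in $[\Delta/(4\bar\omega),4\sqrt d]$, so a geometric grid of $O(d\Lambda)$ values suffices. The worker succeeds if (2) holds, and stays silent in all other cases. Properties (b) and (c) follow from the construction.

For (a), the worker continues with probability at least $2p_-$. In that case

$$\hat v=\frac{a\lambda}{\|v\|}v+aU^\top\xi,\qquad|a|\,\|\xi\|\le\frac{2\|v\|}{\sqrt t}.$$

Given $u$ and $Q(u)$, the vector $U^\top\xi$ is uniform on the sphere of radius $\|\xi\|$ in $v^\perp$. The projection of the $l$-th basis vector onto $v^\perp$ has norm $(1-v_l^2/\|v\|^2)^{1/2}$. Apply (6) with $D=d-1\ge d/2$ and $x=2\sqrt{\ln(4d)/d}$. Each coordinate violates (2) with probability at most $1/(2d)$, so (2) holds with probability at least $1/2$. ∎

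*Proof of Lemma 2.* We treat the variants in turn.

**Variant 1.** The error of worker $i$ in coordinate $l$ is $(\lambda-1)b_{il}+\sqrt d\,(U^\top\xi)_l$. By the uniformity of $U^\top\xi$, its second moment is $\mathbb E(\lambda-1)^2+\mathbb E\|\xi\|^2\le\omega$. Given $U$, the workers' errors are independent and centered. Each coordinate of a group average therefore has variance at most $1/16$, and has error below $1/2$ with probability at least $3/4$. Taking medians reduces the failure probability to $\delta/d$ per coordinate. The cost is $\tilde O(n\bar\omega)$ rounds.

For the other variants we use $1/p\le256\bar\omega t$, $d\rho^2=\tilde O(1/t)$ and $T_1=\tilde O(1/p)$.

**Variant 2.** By (a), the probability that some worker never succeeds on some block is at most $nd\exp(-p_-T_1)\le\delta/2$.

Fix a round and a coordinate $l$ in its block, and condition on all rotations. Let $X_i=\hat v_l-v_l$ if worker $i$ succeeds in this round, and $X_i=0$ otherwise. These variables are independent. They are centered, by (c) and the symmetry of $b_i$. They satisfy $|X_i|\le c:=2\rho\sqrt k$ by (2), and $\Pr(X_i\ne0)\le p$ by (b). The choice of $k$ gives

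$$npc^2+\frac c6\le\frac1{16J^2}+\frac1{24J}<\frac1{8J}.$$

By (7), rounding fails with probability at most $2\exp(-J)$. A union bound over the $dT_1$ pairs of rounds and coordinates gives $\delta/2$. The cost is

$$\lceil d/k\rceil T_1=\tilde O\Big(\frac{1+np}{tp}\Big)=\tilde O(\bar\omega+n/t).$$

**Variant 3.** By (2), a success leaves on the block an error of norm at most $(\rho\sqrt{k-1}+\frac1{8d})\|v\|\le\|v\|/4$. Truncation does not increase this norm. The entries of $v$ are thus multiples of $\Delta$ in $[-\sqrt d,\sqrt d]$, and each fits in $B_0$ bits.

The residual is zero after at most $B_0$ successes, since $4^{B_0}>\sqrt d/\Delta$. By (a) and a Chernoff bound, a given worker fails to finish a given block with probability at most $\exp(-p_-T_1/8)\le\delta/(nd)$. If all workers finish, the master's total differs from the true sum only through the truncations. These amount to at most $nB_0\Delta\le1/4$ per coordinate, so rounding is exact. The cost is

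$$\lceil d/k\rceil T_1=\tilde O\big(\min\{d/p,\ \bar\omega+t\bar\omega d/B\}\big).$$

**Combination.** Variant 2 is unavailable only when $64\rho^2J^2(1+np)>1$. In that case $d/p=\tilde O(\bar\omega+n/t)$, so Variant 3 achieves the same bound. For $B\ge B_0$ the better variant therefore costs

$$\tilde O\big(\bar\omega+\min\{n/t,\ t\bar\omega d/B\}\big).$$

The minimum is at most $256n\bar\omega$, at most $\bar\omega d/B$, and at most the geometric mean $\sqrt{n\bar\omega d/B}$. This gives $\tau(B)$. For steady $Q$, Variants 1 and 3 with $t=1/(256\bar\omega)$ give $\tau_s(B)$. For $B=0$ use Variant 1. ∎

## D Proof of Theorem 2

Define

$$e=\nabla f(w)-g,\qquad\phi=\frac{\max\{r,\|e\|\}^2}r\ \ge\ \|e\|.$$

**Lemma 4.** From any $(g,r)$, one refinement gives $\mathbb E(\phi^+)^2\le\phi^2/2$.

*Proof.* We always have $\|e^+\|\le\|e\|+Mr/2$, and hence $\phi^+\le2M^2\phi$. By (3), the event that either modular sum is inaccurate contributes at most $4M^4\phi^2/(32M^4)=\phi^2/8$ to the expectation. When both are accurate, there are four cases.

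1. *Acceptance with $\|e\|\le Mr/4$.* Here $\|\sum_iy_i\|\le1/4$, so no coordinate wraps around. Thus $\|e^+\|\le r/2$ and $\phi^+=r/2\le\phi/2$.
2. *Rejection with $\|e\|\ge2r$.* Then $\phi^+=\phi/2$.
3. *Rejection with $\|e\|<2r$.* As in case 1, $\|\hat y\|\le1/2$, so rejection requires $|\langle\zeta,e\rangle|>20r$. This has probability at most $1/100$, and $\phi^+\le2\phi$.
4. *Acceptance with $\|e\|>Mr/4$.* This requires $\langle\zeta,e\rangle/(Mr)$ to lie within $22/M$ of an integer. It is Gaussian with standard deviation above $1/4$, so its density modulo $1$ is at most $1+4/\sqrt{2\pi}<3$. The event has probability at most $132/M$. On it, $\|e^+\|\le3\|e\|$ and $\phi^+\le18\phi$.

Adding the contributions gives $\mathbb E(\phi^+)^2\le(\frac18+\frac14+\frac4{100}+\frac{324\cdot132}M)\phi^2\le\phi^2/2$. ∎

Now let $F=f-f(x^\star)$ and $A=1+\theta/(2q)\in[1,3/2]$, and define

$$\Psi=F(y)+AF(w)+\frac{\mu(1+\theta)}2\|z-x^\star\|^2.$$

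Expectations below are conditional on the start of an iteration.

**Lemma 5.** $\mathbb E\Psi^+\le(1-\theta/3)\Psi+2\theta\phi^2/\mu$.

*Proof.* Let $D=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$. Since $\|\Delta_i\|\ge\mu\|x-w\|$, the rounding satisfies $\mathbb Ea_i^2\le\frac54\|\Delta_i\|^2$. Smoothness and convexity give $\frac1n\sum_i\|\Delta_i\|^2\le2LD$. By independence across workers,

$$\mathbb EG=\nabla f(x)-e,\qquad\mathbb E\|G-\nabla f(x)\|^2\le\frac{3\bar\omega L}nD+\|e\|^2.\tag{8}$$

Smoothness, the bound $L\theta^2\le\mu/2$ and Young's inequality yield

$$f(y^+)\le f(x)+\theta\langle G,z^+-z\rangle+\frac\mu2\|z^+-z\|^2+\frac{\theta^2}\mu\|G-\nabla f(x)\|^2.$$

The point $z^+$ minimizes $u\mapsto\theta\langle G,u-z\rangle+\frac{\theta\mu}2\|u-x\|^2+\frac\mu2\|u-z\|^2$, which is $\mu(1+\theta)$-strongly convex. Comparison with $u=x^\star$ gives

$$\begin{aligned}f(y^+)+\frac{\mu(1+\theta)}2\|z^+-x^\star\|^2\le{}&f(x)+\theta\langle G,x^\star-z\rangle+\frac{\theta\mu}2\|x-x^\star\|^2\\&+\frac\mu2\|z-x^\star\|^2+\frac{\theta^2}\mu\|G-\nabla f(x)\|^2.\end{aligned}\tag{9}$$

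We have $\theta(x^\star-z)=\theta(x^\star-x)+q(w-x)+(1-\theta-q)(y-x)$. Strong convexity therefore gives

$$F(x)+\theta\langle\nabla f(x),x^\star-z\rangle+\frac{\theta\mu}2\|x-x^\star\|^2\le qF(w)-qD+(1-\theta-q)F(y).$$

Take expectations in (9) and use (8). The terms in $D$ have a nonpositive total because $3\theta^2\bar\omega\kappa/n\le q$. Also $\theta\langle e,z-x^\star\rangle\le\frac{\theta\mu}4\|z-x^\star\|^2+\frac\theta\mu\|e\|^2$. Finally add the identity $A\,\mathbb EF(w^+)=(A-q-\frac\theta2)F(w)+(q+\frac\theta2)F(y)$. The result is

$$\mathbb E\Psi^+\le\Big(1-\frac\theta2\Big)F(y)+\Big(A-\frac\theta2\Big)F(w)+\frac\mu2\Big(1+\frac\theta2\Big)\|z-x^\star\|^2+\frac{2\theta}\mu\|e\|^2.$$

The claim follows from $A\le3/2$, $\theta\le1/2$ and $\|e\|\le\phi$. ∎

**Lemma 6.** Over one iteration, $\mathbb E(\phi^+)^2\le(1-q/2)\phi^2+q\mu\Psi/96$.

*Proof.* Without a refresh, $\phi$ is unchanged. Moving the anchor increases $r$ by $c=L\|y-w\|$ and increases $\|e\|$ by at most $c$. The inequality $(m+c)^2/(r+c)\le m^2/r+c$ shows that $\phi$ increases by at most $c$.

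Strong convexity gives $c^2\le4L^2(F(y)+F(w))/\mu\le4\kappa^2\mu\Psi$. By Lemma 4, after the $N$ refinements the expectation of $\phi^2$ is at most

$$2^{-N}(2\phi^2+8\kappa^2\mu\Psi)\le\phi^2/2+\mu\Psi/96.$$

A refresh occurs with probability $q$, which proves the claim. ∎

*Proof of Theorem 2.* Step 2 of Algorithm 3 uses no register and at most $\lceil\kappa\rceil+1$ scalar values. By Lemmas 1 and 2, the algorithm is a $(B,O(\Lambda))$-method with $T_0=\tilde O(\tau(B))$. For steady $Q$, $T_0=\tilde O(\tau_s(B))$.

Let $V=\Psi+8\theta\phi^2/(q\mu)$. Lemmas 5 and 6, together with $\theta\le q$, give

$$\mathbb EV^+\le\Big(1-\frac\theta3+\frac\theta{12}\Big)\Psi+\Big(1-\frac q4\Big)\frac{8\theta}{q\mu}\phi^2\le\Big(1-\frac\theta4\Big)V.$$

Initially $\phi=LR$ and $\Psi\le2LR^2$, so $V\le10\kappa^2\mu R^2$. Since $V\ge\frac\mu2\|z-x^\star\|^2$, the error bound follows.

To obtain a fixed budget of rounds, draw the $K$ refresh coins in advance, conditioned on at most $2qK$ refreshes. By Markov's inequality this event has probability at least $1/2$, so conditioning at most doubles the expected error. The run then takes at most $K+2qKT_0=3K$ rounds. Choose $K=\lceil4\theta^{-1}\ln(40\kappa^2/\epsilon)\rceil$ and substitute

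$$\theta^{-1}=\max\Big\{T_0,\ \sqrt{2\kappa},\ \sqrt{3\bar\omega\kappa T_0/n}\Big\}.\qquad∎$$
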